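# Sharp Convergence Analysis on Split Fortet-Mourier Metrics with Applications to the Sample and Scenario Complexity of Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fortet-Mourier (FM) metrics are regarded as the canonical distances of two-stage stochastic programming. With $s$ random parameters and $N$ scenarios, they cannot in general certify an error below the order $N^{-1/s}$. We determine how much of this curse of dimensionality belongs to the optimization problems themselves. Suppose that $k$ of the parameters enter the recourse matrix. We identify the worst-case change of the optimal value, over programs of all sizes with a given sensitivity bound, as a new distance, the split FM metric. It equals the FM metric when $k=s$. Our main theorem shows that its generator has metric entropy of exact order $\epsilon^{-(s+k)/2}$. Thus, fixed-recourse value functions with simultaneously random costs and right-hand sides have the same entropy order as convex functions. Consequently, the optimal error of problem-independent scenario reduction is of order $N^{-2/(s+k)}$, and the minimax regret from $N$ samples is of order $N^{-\min\{1/2,\,2/(s+k)\}}$, up to a logarithm when $s+k=4$. For fixed recourse, the required number of scenarios is the square root of what FM metrics demand.

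**Keywords:** Fortet-Mourier metric; two-stage stochastic programming; metric entropy; scenario reduction; sample complexity; monotone mapping

**MSC:** 90C15; 41A46; 60B10

## 1. Introduction

A stochastic program is usually solved after its distribution has been replaced by a discrete one. The method of probability metrics controls the resulting error by a distance that serves a whole class of programs. For two-stage linear programs with fixed recourse, Rachev and Römisch [1] proved that the optimal value is Lipschitz continuous with respect to the second order FM metric (see also [2]). This estimate is the basis of classical scenario reduction [3,4].

Chen, Hu and Jiang [5] studied FM metrics between a distribution and its empirical approximation. They deduced convergence results for two-stage programs that avoid covering and bracketing numbers, whose growth they considered hard to verify [5] (Remark 2). This route has a price. In dimension $s\ge3$, the empirical Wasserstein distance is generally of order $N^{-1/s}$ [6], and no choice of $N$ scenarios improves this order. It is natural to ask whether two-stage programs are really so hard to approximate, or whether the FM metric is too strong.

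There are two kinds of partial answers. The first uses the particular program. It includes sampling bounds that depend on the dimension or geometry of the first stage [7], problem-based scenario generation [8], and problem-dependent transport costs [9]. The second uses convexity. If the recourse matrix is fixed and only the right-hand side, or only the cost, is random, then the recourse function is convex or concave in the random vector. Bronshtein's theorem [10] then gives entropy of order $\epsilon^{-s/2}$, and second order quadrature rates are known in several settings [11,12].

When costs and right-hand sides depend on the same parameters, the recourse function is the restriction of a convex-concave function of $2s$ variables to the diagonal. Saddle structure has long been used for moment bounds [13]. To our knowledge, however, no entropy estimate independent of the size of the program improves on the Lipschitz estimate $\epsilon^{-s}$ in this case.

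We answer the question for every number $k$ of parameters that enter the recourse matrix. The contributions are as follows.

- We introduce split FM metrics and prove that they equal the worst-case change of the optimal value under a bound on primal and dual sensitivities (Theorem 5). For $k=s$, this is a converse of the FM stability estimate.
- We prove that their generators have uniform entropy of exact order $\epsilon^{-(s+k)/2}$ (Theorem 1). For $k=0$, this extends Bronshtein's theorem, with no logarithmic loss, to a class whose members need not even be differences of convex functions.
- We determine the minimax sampling exponent and show that sample average approximation (SAA) attains it (Theorems 2 and 6). The upper bound also covers risk measures and dominance constraints.
- We show that one set of $N$ scenarios gives an error of order $N^{-2/(s+k)}$ for all programs simultaneously, and that this order is optimal (Theorems 3, 4 and 7).

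Section 2 contains definitions and tools. Section 3 states the entropy and convergence theorems, which are proved in Appendix A. Section 4 treats the applications, and Section 5 concludes.

## 2. Prerequisites

Let $\Xi\subseteq\mathbb R^s$ be nonempty and closed, let $p\ge1$, and let $\mathcal P_p(\Xi)$ be the set of distributions on $\Xi$ with finite $p$th moment. We write $Pg=\int g\,dP$. The norm is Euclidean, $\mathbb B$ is the closed unit ball of the relevant space, and $\mathbb D_W$ is the 1-Wasserstein metric. Fix $k\in\{0,\dots,s\}$ and put
$$d=s-k,\qquad D=s+k,\qquad \xi=(\xi',\xi'')\in\mathbb R^k\times\mathbb R^d,\qquad w_p(\xi,\eta)=\max\{1,\|\xi\|,\|\eta\|\}^{p-1}.$$
Unless stated otherwise, constants $C$ and those implicit in $\lesssim$ and $\gtrsim$ depend only on $s$.

**Definition 1.** *A slope field of $g:\Xi\to\mathbb R$ is a mapping $\sigma:\Xi\times\Xi\to\mathbb R^s$ such that*
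$$g(\eta)-g(\xi)\ge\langle\sigma(\xi,\eta),\eta-\xi\rangle\quad\text{for all }\xi,\eta\in\Xi.\tag{1}$$
*It is split if $\sigma''(\xi,\eta)=a(\xi)+b(\eta)$ for some $a,b:\Xi\to\mathbb R^d$. Let $\mathcal G_{p,k}(\Xi)$ be the set of functions that have a split slope field with $\|\sigma\|\le w_p$. The split FM metric between $P,Q\in\mathcal P_p(\Xi)$ is*
$$\zeta_{p,k}(P,Q)=\sup_{g\in\mathcal G_{p,k}(\Xi)}|Pg-Qg|.$$

Exchanging $\xi$ and $\eta$ in (1) gives $|g(\eta)-g(\xi)|\le w_p(\xi,\eta)\|\eta-\xi\|$, the condition that defines the FM metric $\zeta_p$. Conversely, a function satisfying this condition has the slope field $w_p(\xi,\eta)(\xi-\eta)/\|\xi-\eta\|$, where $0/0=0$. Hence
$$\zeta_{p,0}\le\zeta_{p,1}\le\dots\le\zeta_{p,s}=\zeta_p.$$
These distances separate distributions, since $\mathcal G_{p,0}(\Xi)$ contains the convex functions $(\langle u,\xi\rangle-t)_+$ for $\|u\|\le1$.

The class $\mathcal G_{p,k}(\Xi)$ is convex and invariant under adding constants. It is symmetric, because $-\sigma(\eta,\xi)$ is a slope field of $-g$. For $R\ge1$, we also have
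$$g\in\mathcal G_{p,k}(\Xi)\ \Longrightarrow\ R^{-p}g(R\,\cdot)\in\mathcal G_{1,k}(R^{-1}\Xi\cap\mathbb B).\tag{2}$$

Finite data satisfying (1) can be interpolated by the value of a matrix game. Related interpolation conditions for convex-concave functions appear in [14].

**Lemma 1.** *Let $\xi_i\in\mathbb R^s$, $g_i\in\mathbb R$ and $\sigma_{ij}\in\mathbb R^s$, $1\le i,j\le n$, satisfy $\sigma_{ij}''=a_i+b_j$ and*
$$e_{ij}:=g_j-g_i-\langle\sigma_{ij},\xi_j-\xi_i\rangle\ge0.$$
*Define*
$$A_{ij}(\xi)=\frac{g_i+g_j}2+\Big\langle\sigma_{ij},\,\xi-\frac{\xi_i+\xi_j}2\Big\rangle,\qquad \tilde g(\xi)=\max_\lambda\min_\mu\lambda^\top A(\xi)\mu,$$
*where $\lambda,\mu$ are probability vectors, and let $\lambda(\xi),\mu(\xi)$ be optimal strategies. Then $\tilde g(\xi_i)=g_i$ for all $i$, and*
$$\tilde\sigma(\xi,\eta)=\sum_{i,j}\lambda_i(\xi)\mu_j(\eta)\sigma_{ij}$$
*is a split slope field of $\tilde g$ on $\mathbb R^s$. In particular, if $F$ is finite, every member of $\mathcal G_{1,k}(F)$ extends to a member of $\mathcal G_{1,k}(\mathbb R^s)$.*

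**Proof.** We have
$$A_{lj}(\xi_l)=g_l+e_{lj}/2,\qquad A_{il}(\xi_l)=g_l-e_{il}/2.\tag{3}$$
Thus $(l,l)$ is a saddle point of $A(\xi_l)$, with value $g_l$. Moreover, $\tilde g(\eta)\ge\lambda(\xi)^\top A(\eta)\mu(\eta)$ and $\tilde g(\xi)\le\lambda(\xi)^\top A(\xi)\mu(\eta)$. Subtraction gives (1). Finally, $\tilde\sigma''(\xi,\eta)=\sum_i\lambda_i(\xi)a_i+\sum_j\mu_j(\eta)b_j$. □

Let $H(\mathcal F,\epsilon)$ be the logarithm of the least number of sets of uniform diameter at most $\epsilon$ that cover a function class $\mathcal F$. For sets in Euclidean space, $K^\circ$ denotes the polar, and $\mathcal N(K,K')$ is the least number of translates of $K'$ that cover $K$. We use the following known results.

**Lemma 2.**

*(i) (John; Rogers and Shephard; see [15].) Every convex body $K\subset\mathbb R^d$ has an affine image between $\mathbb B$ and $d\mathbb B$, and $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$. If $K=-K$, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ$ is at least a positive constant depending only on $d$.*

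*(ii) (Kolmogorov and Tikhomirov; see [16].) The 1-Lipschitz functions on $2\mathbb B\subset\mathbb R^k$ that vanish at $0$ have entropy $O(\epsilon^{-k})$.*

*(iii) (Dudley; see [16].) Let $\mathcal F\ni0$ be a class of functions bounded by $2$, and let $\chi_i$ be independent uniform signs. For any points $\xi_i$ and any $\delta\in(0,1]$,*
$$\mathbb E\sup_{g\in\mathcal F}\Big|\sum_{i=1}^n\chi_ig(\xi_i)\Big|\lesssim n\delta+\sqrt n\int_\delta^4\sqrt{1+H(\mathcal F,\epsilon)}\,d\epsilon.$$

*(iv) (Artstein, Milman and Szarek [17].) There is an absolute constant $\beta\ge1$ such that $\log\mathcal N(\mathbb B,\beta K^\circ)\le\beta\log\mathcal N(K,\mathbb B)$ for all symmetric convex bodies $K$ in all dimensions.*

## 3. Convergence Analyses of Split FM Metrics

The main difficulty is the case $k=0$, which rests on two lemmas. The first attaches to each test function a monotone mapping that controls its distance from quadratic polynomials.

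**Lemma 3.** *For every $g\in\mathcal G_{1,0}(\mathbb R^d)$, there is a mapping $m:\mathbb R^d\to\mathbb R^d$ with*
$$\|m(x)-x\|\le3,\qquad \Delta(x,y):=\langle m(y)-m(x),y-x\rangle\ge\|y-x\|^2,\tag{4}$$
*such that every convex body $R$ admits a polynomial $\pi_R$ of degree at most two with*
$$\sup_R|g-\pi_R|\le\frac{d+1}2\sup_{R\times R}\Delta.$$

The second lemma covers the ball by few convex sets on which $\Delta$ is small, and controls their shapes. The mapping $m$ need not be continuous or a gradient. Put $\kappa=1/80$ and
$$U_\epsilon(x)=\{v:\Delta(x,x+v)\le\epsilon\},\qquad K_\epsilon(x)=\operatorname{conv}U_\epsilon(x)\cap\big(-\operatorname{conv}U_\epsilon(x)\big).$$

**Lemma 4.** *Let $m$ satisfy (4), and let $0<\epsilon\le1$.*

*(i) We have $\frac\epsilon7\mathbb B\subseteq K_\epsilon(x)\subseteq\mathbb B$ and $\frac12K_\epsilon(x)\subseteq K_{\epsilon/2}(x)\subseteq K_\epsilon(x)$.*

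*(ii) We have $\Delta(y,z)\le\epsilon$ for all $y,z\in x+2\kappa K_\epsilon(x)$.*

*(iii) There is a set $Z\subset\mathbb B$ with $|Z|\lesssim\epsilon^{-d/2}$ such that every $x\in\mathbb B$ has some $z\in Z$ with*
$$x\in z+\kappa K_\epsilon(z),\qquad \kappa^2K_\epsilon(z)\subseteq K_\epsilon(x)\subseteq\kappa^{-2}K_\epsilon(z).$$

The sets $K_\epsilon(x)$ are modelled on the Macbeath regions of economical cap coverings [18]. Counting such regions through volume products is an idea used for convex bodies in [19]. Our count uses the $\epsilon$-enlargement of a monotone mapping [20].

We can now state the main theorem. For $\Xi\subseteq\mathbb B$, let $\mathcal F_k(\Xi)=\{g\in\mathcal G_{1,k}(\Xi):|g|\le2\}$.

**Theorem 1** (Metric entropy). *For every closed $\Xi\subseteq\mathbb B$ and $0<\epsilon\le1$,*
$$H(\mathcal F_k(\Xi),\epsilon)\lesssim\epsilon^{-(s+k)/2}.$$
*For $\Xi=\mathbb B$, the reverse estimate also holds.*

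Let $P_N$ be the empirical distribution of $N$ iid samples from $P$, and define
$$\gamma=\min\Big\{\frac12,\frac2D\Big\},\qquad r_N=\begin{cases}N^{-\gamma},&D\ne4,\\ N^{-1/2}\log(1+N),&D=4,\end{cases}\qquad M_\nu=\int\max\{1,\|\xi\|\}^\nu\,P(d\xi).$$
We estimate the stronger distance
$$\bar\zeta_{p,k}(P,Q)=\sup_{g\in\mathcal G_{p,k}(\Xi)}\mathbb D_W(P\circ g^{-1},Q\circ g^{-1})\ge\zeta_{p,k}(P,Q).$$

**Theorem 2** (Moment and concentration estimates). *If $M_\nu<\infty$ for some $\nu>p/(1-\gamma)$, then*
$$\mathbb E\,\bar\zeta_{p,k}(P,P_N)\le C(s,p,\nu,M_\nu)\,r_N\quad\text{for all }N\ge1.$$
*If $\Xi\subseteq\mathbb B$, then $\mathbb P\{\bar\zeta_{p,k}(P,P_N)\ge Cr_N+t\}\le\exp(-Nt^2/2)$ for all $t>0$.*

With selected points and weights, the exponent $2/D$ is attained in every dimension.

**Theorem 3** (Discrete approximation). *If $M_\nu<\infty$ for some $\nu>p$, then for every $N\ge1$ there is a distribution $Q_N$ on at most $N$ points of the support of $P$ such that*
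$$\zeta_{p,k}(P,Q_N)\le C(s,p,\nu,M_\nu)\,N^{-2/(s+k)}.$$

**Theorem 4** (Lower bounds). *Let $P$ be uniform on $\Xi=\mathbb B$.*

*(i) Every distribution $Q$ on at most $N$ points of $\mathbb B$ satisfies $\zeta_{p,k}(P,Q)\gtrsim N^{-2/(s+k)}$.*

*(ii) We have $\mathbb E\,\zeta_{p,k}(P,P_N)\gtrsim N^{-\gamma}$. If $k=0$, then $\mathbb E\,\zeta_{p,0}(P,P_N)\gtrsim r_N$ for every $s$, including $s=4$.*

Appendix A contains the proofs of Lemmas 3 and 4 and of Theorems 1–4.

**Remark 1.** *Theorem 1 cannot be reduced to Bronshtein's theorem by decomposing test functions into convex and concave parts. The estimate (A7) below shows that a positive multiple of $\sum_{j\ge1}4^{-j}\cos(2^j\xi)$ belongs to $\mathcal G_{1,0}([-1,1])$. Its derivative is a nowhere differentiable Weierstrass function, so it is not a difference of convex functions. A related failure of bounded variation for planar monotone mappings was found by Kovalev and Onninen [21].*

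## 4. Applications

### 4.1. The Exact Stability Metric of Two-Stage Programs

Consider the problem
$$v(P)=\min_{x\in X}Pf(x,\cdot),\qquad f(x,\xi)=c^\top x+\Phi(x,\xi),\tag{5}$$
$$\Phi(x,\xi)=\min\{q(\xi)^\top y:\ W(\xi')y=h(\xi)-T(\xi)x,\ y\ge0\},\tag{6}$$
where $X$ is a nonempty polytope and $q,W,h,T$ are affine. Any affine recourse matrix has this form after a rotation of $\xi$, with $k$ the rank of its linear part. Fixed recourse corresponds to $k=0$. Inequalities and free variables are included through slack variables and sign splitting. The Lagrangian
$$\mathcal L_x(y,z;\xi)=q(\xi)^\top y+z^\top\big(h(\xi)-T(\xi)x-W(\xi')y\big)$$
is affine in $\xi$. Denote its gradient in $\xi$ by $\nabla\mathcal L_x(y,z)$.

**Assumption 1.** *For each $x\in X$, Problem (6) has primal and dual optimal solutions $y(\xi),z(\xi)$, $\xi\in\Xi$, such that*
$$\|\nabla\mathcal L_x(y(\eta),z(\xi))\|\le L\,w_p(\xi,\eta)\quad\text{for all }\xi,\eta\in\Xi.$$

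Let $\mathfrak S_{p,k}(\Xi,L)$ be the set of all programs (5), with any numbers of variables and constraints, that satisfy Assumption 1 with a given $L>0$.

The assumption holds with $p=1$ and some $L$ if the solutions can be chosen bounded. It holds with $p=2$, $k=0$ and some $L$ under the conditions used in [1,5], namely fixed recourse, relatively complete recourse and dual feasibility. Indeed, take for $y$ a basic optimal solution and for $z$ the least-norm point of a minimal optimal face. These are images of $h(\xi)-T(\xi)x$ and $q(\xi)$ under finitely many linear mappings, so they grow at most linearly in $\xi$.

**Theorem 5.** *For every program in $\mathfrak S_{p,k}(\Xi,L)$ and every $x\in X$, we have $f(x,\cdot)/L\in\mathcal G_{p,k}(\Xi)$. For $P,Q\in\mathcal P_p(\Xi)$, every optimal solution $x_Q$ under $Q$ satisfies*
$$Pf(x_Q,\cdot)-v(P)\le2L\,\zeta_{p,k}(P,Q).\tag{7}$$
*Moreover,*
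$$\sup_{\mathfrak S_{p,k}(\Xi,L)}|v(P)-v(Q)|=L\,\zeta_{p,k}(P,Q).\tag{8}$$

**Proof.** The saddle point inequalities give
$$\Phi(x,\eta)\ge\mathcal L_x(y(\eta),z(\xi);\eta),\qquad \Phi(x,\xi)\le\mathcal L_x(y(\eta),z(\xi);\xi).$$
Hence $\nabla\mathcal L_x(y(\eta),z(\xi))$ is a slope field of $f(x,\cdot)$. It is split, because the only term that couples $y$ and $z$ does not involve $\xi''$. This proves the first assertion. The objective in (5) is continuous on $X$ by dominated convergence, so minimizers exist. Since $|Pf(x,\cdot)-Qf(x,\cdot)|\le L\zeta_{p,k}(P,Q)$ for all $x$, we obtain (7) and "$\le$" in (8).

For the converse, note that the game value in Lemma 1 is
$$\tilde g(\xi)=\min\Big\{t+\sum_j\langle b_j,\xi''\rangle\mu_j:\ t-\sum_jA_{ij}(\xi',0)\mu_j\ge\langle a_i,\xi''\rangle\ \ \forall i,\ \ \sum_j\mu_j=1,\ \mu\ge0\Big\}.\tag{9}$$
This has the form (6) with $X=\{0\}$. The optimal multipliers of the inequalities are the optimal strategies $\lambda$, and the gradient in Assumption 1 is $\tilde\sigma(\xi,\eta)$.

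Let $g\in\mathcal G_{p,k}(\Xi)$ have slope field $\sigma$ as in Definition 1. For large $R$, take a finite $\rho$-net $\{\xi_i\}$ of $\Xi_R=\Xi\cap R\mathbb B$. Apply Lemma 1 with
$$g_i=g(\xi_i),\qquad\sigma_{ij}=\sigma(\xi_i,\xi_j)+\frac{\xi_i-\xi_j}{2R^2}.$$
Then $e_{ij}\ge\|\xi_i-\xi_j\|^2/(2R^2)$ and $\|\sigma_{ij}\|\le w_p(\xi_i,\xi_j)+1/R\le\Lambda:=R^{p-1}+1/R$. If $\|\xi-\xi_l\|\le\rho$, then (3) yields
$$g_l+\tfrac12\sum_j\mu_j(\xi)e_{lj}-\Lambda\rho\le\sum_j\mu_j(\xi)A_{lj}(\xi)\le\tilde g(\xi)\le g_l+\Lambda\rho.$$
Thus $\sum_j\mu_j(\xi)\|\xi_j-\xi_l\|^2\le8R^2\Lambda\rho$. Using column $l$ gives the same bound for $\lambda(\xi)$. Since $w_p$ is Lipschitz on $R\mathbb B\times R\mathbb B$, a sufficiently small $\rho$ ensures that
$$|\tilde g(\xi)-g(\xi)|\le1/R,\qquad\|\tilde\sigma(\xi,\eta)\|\le w_p(\xi,\eta)+2/R\qquad(\xi,\eta\in\Xi_R).$$
The second bound also holds if $\xi$ or $\eta$ lies outside $R\mathbb B$, because then $w_p(\xi,\eta)\ge R^{p-1}$.

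Multiplying the costs in (9) by $L/(1+2/R)$ therefore gives a program in $\mathfrak S_{p,k}(\Xi,L)$. As $R\to\infty$, its recourse function converges pointwise to $Lg$ and is dominated by a fixed multiple of $1+\|\xi\|^p$. Hence $|v(P)-v(Q)|\to L|Pg-Qg|$. □

**Remark 2.** *By (8), the FM metric is exactly the right distance when all parameters may enter the recourse matrix. For fixed recourse it is too strong. The normalization by $L$ matters here, as $L$ bounds the sensitivities that the envelope theorem uses to prove Lipschitz continuity. A bound on the Lipschitz modulus of $f(x,\cdot)$ alone would not suffice. Every continuous piecewise affine function is a difference of polyhedral convex functions, and thus a fixed-recourse value function, in which large sensitivities may cancel.*

### 4.2. Minimax Sample Complexity

A decision rule $\hat x$ maps $N$ iid samples to $X$. It may be randomized and may use full knowledge of the program. Its regret is $\mathbb E[Pf(\hat x,\cdot)]-v(P)$.

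**Theorem 6.** *(i) Under the moment condition of Theorem 2, SAA has regret at most $C(s,p,\nu,M_\nu)Lr_N$ for every program in $\mathfrak S_{p,k}(\Xi,L)$.*

*(ii) For every $N$, there is a program in $\mathfrak S_{p,k}(\mathbb B,L)$ with $O(N)$ variables and constraints on which every decision rule has regret $\gtrsim LN^{-\gamma}$ for some $P$.*

**Proof.** Part (i) follows from (7) and Theorem 2. For Part (ii), we use Assouad's method [22]. The grid
$$G_\delta=(\delta^2\mathbb Z^k\times\delta\mathbb Z^d)\cap[0,s^{-1/2}]^s\subset\mathbb B$$
has at least $s^{-s/2}\delta^{-D}$ points. Distinct grid points satisfy
$$\varrho(\xi,\eta):=\|\xi'-\eta'\|+\|\xi''-\eta''\|^2\ge\delta^2.\tag{10}$$
Given $1\le n\le N$, define $\delta$ by $s^{-s/2}\delta^{-D}=2n$, and select distinct $\xi_1,\dots,\xi_{2n}\in G_\delta$. Put $\tau=L/\sqrt{k+4}$, $c=0$, $X=\{x\in[0,1]^{2n}:x_{2j-1}+x_{2j}=1\ \forall j\}$, and
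$$\Phi(x,\xi)=\min\big\{\tau t:\ t-\langle u_i,\xi'-\xi_i'\rangle\ge\delta^2x_i+2\langle\xi_i'',\xi''\rangle-\|\xi_i''\|^2,\ u_i\in[-1,1]^k\ \ \forall i\big\}.$$
The multipliers $z_i$ of the constraints involving $t$ are nonnegative and sum to $\tau$. The gradient in Assumption 1 is $\sum_iz_i(u_i,2\xi_i'')$, whose norm is at most $L$. Moreover,
$$\Phi(x,\xi)=\tau\|\xi''\|^2+\tau\max_i\{\delta^2x_i-\|\xi'-\xi_i'\|_1-\|\xi''-\xi_i''\|^2\}.$$
By (10), $\Phi(x,\xi_l)=\tau\|\xi_l''\|^2+\tau\delta^2x_l$.

Let $\theta=\frac14\sqrt{n/N}$. For $\omega\in\{\pm1\}^n$, let $P_\omega$ give masses $(1+\omega_j\theta)/(2n)$ and $(1-\omega_j\theta)/(2n)$ to $\xi_{2j-1}$ and $\xi_{2j}$. Then
$$P_\omega f(x,\cdot)-v(P_\omega)=\frac{\tau\delta^2\theta}{2n}\sum_{j=1}^n\big(1-\omega_j(x_{2j}-x_{2j-1})\big).$$
If two sign vectors differ in one coordinate, the Kullback-Leibler divergence between their sample laws is $\frac{N\theta}n\log\frac{1+\theta}{1-\theta}\le\frac3{16}$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, it follows that $\mathbb E[\omega_j(\hat x_{2j}-\hat x_{2j-1})]\le1/2$. The average regret is therefore at least
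$$\tau\delta^2\theta/4\gtrsim Ln^{-2/D}\sqrt{n/N}.$$
Take $n=N$ if $D\ge4$, and $n=1$ otherwise. □

**Remark 3.** *For $s+k>4$, the sample complexity on $\mathbb B$ is thus of exact order $(L/\epsilon)^{(s+k)/2}$. A parameter contributes $1$ to the exponent if it enters the recourse matrix, and $1/2$ otherwise. For the model of [5] (Section 4.1) with bounded $X$, any finite moment of order greater than four gives the rate $N^{-1/2}$ for $s\le3$ and $N^{-2/s}$ for $s\ge5$. Bounds that depend on the first stage [7] can be better for an individual small program. Part (ii) shows that they cannot improve the uniform exponent.*

### 4.3. Problem-Independent Scenario Reduction

**Theorem 7.** *Suppose that $M_\nu<\infty$ for some $\nu>p$. For every $N$, there is a single distribution $Q_N$ on at most $N$ points of the support of $P$ such that*
$$|v(P)-v(Q_N)|+\big(Pf(x_{Q_N},\cdot)-v(P)\big)\le C(s,p,\nu,M_\nu)\,L\,N^{-2/(s+k)}$$
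*for all $L>0$ and all programs in $\mathfrak S_{p,k}(\Xi,L)$. Conversely, let $P$ be uniform on $\mathbb B$. For every $Q$ on at most $N$ points of $\mathbb B$, some program in $\mathfrak S_{p,k}(\mathbb B,L)$ has $|v(P)-v(Q)|\gtrsim LN^{-2/(s+k)}$.*

**Proof.** Combine Theorem 5 with Theorems 3 and 4(i). □

**Remark 4.** *For the uniform distribution, a certificate of accuracy $\epsilon$ based on FM metrics, as in [3,4], needs on the order of $(L/\epsilon)^s$ scenarios. For fixed recourse, the true order is $(L/\epsilon)^{s/2}$. In contrast with [8,9], the selection uses no data of the program.*

### 4.4. Risk Measures and Stochastic Dominance Constraints

Let $\mathcal R$ be the set of functionals on $\mathcal P_1(\mathbb R)$ that are 1-Lipschitz for $\mathbb D_W$. It contains $(1-\alpha)\mathrm{CVaR}_\alpha$ for every level $\alpha$. It also contains the shortfall functionals $\mathbb E(t-Y)_+$, which define second order dominance constraints.

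**Corollary 1.** *Under the moment condition of Theorem 2, every program in $\mathfrak S_{p,k}(\Xi,L)$ satisfies*
$$\mathbb E\sup_{x\in X}\sup_{\rho\in\mathcal R}\big|\rho(P\circ f(x,\cdot)^{-1})-\rho(P_N\circ f(x,\cdot)^{-1})\big|\le C(s,p,\nu,M_\nu)\,L\,r_N.$$

**Proof.** By Theorem 5, the supremum is at most $L\bar\zeta_{p,k}(P,P_N)$. □

In particular, the second order constraint functions of [5] (Section 4.2), when induced by recourse, converge at rate $r_N$ uniformly in the decision and the threshold.

## 5. Concluding Remarks

We identified the exact stability metric of two-stage stochastic linear programming under a sensitivity bound (Theorem 5) and determined the entropy order of its generator (Theorem 1). This gave the optimal sampling and scenario exponents (Theorems 6 and 7).

Some questions remain. When $s+k=4$, our bounds on the minimax regret differ by a logarithm, as do our bounds on the empirical distance if also $k>0$. We have not optimized the dependence of the constants on $s$. Finally, sampling attains the rate of Theorem 7 when $s+k>4$ and enough moments exist, but for $s+k\le4$ our proof does not give an efficient selection algorithm.

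## Appendix A

**Proof of Lemma 3.** Let $a(x)+b(y)$ be a slope field of $g$ with norm at most $1$. By moving a constant from $b$ to $a$, assume that $b(0)=0$. Then $\|a\|\le1$ and $\|b\|\le2$. Define
$$m(x)=x+a(x)-b(x),\qquad \ell_x(y)=g(x)+\tfrac12\langle a(x)+b(x),y-x\rangle.$$
Applying (1) in both orders gives
$$\langle a(x)+b(y),y-x\rangle\le g(y)-g(x)\le\langle a(y)+b(x),y-x\rangle.$$
Subtracting the mean of the two outer terms, we obtain
$$|\ell_y(x)-\ell_x(y)|\le\tfrac12\langle(a-b)(y)-(a-b)(x),y-x\rangle=\tfrac12\big(\Delta(x,y)-\|y-x\|^2\big).\tag{A1}$$
This proves (4).

Choose a simplex of largest volume with vertices $x_0,\dots,x_d\in R$. By maximality, its barycentric coordinates satisfy $|\lambda_i|\le1$ on $R$. Set $\pi_R(y)=\sum_i\lambda_i(y)\ell_{x_i}(y)$, which has degree at most two. Since $\ell_y$ is affine,
$$g(y)=\ell_y(y)=\sum_i\lambda_i(y)\ell_y(x_i).$$
The assertion now follows from (A1). □

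**Proof of Lemma 4.** *Part (i).* Monotonicity of $m$ along a line gives
$$\Delta(x,x+tv)\le t\,\Delta(x,x+v),\qquad0\le t\le1.\tag{A2}$$
By (4), $\|v\|^2\le\Delta(x,x+v)\le(6+\|v\|)\|v\|$. These inequalities give (i). From now on, we omit the subscript $\epsilon$.

*Part (ii).* This part uses only monotonicity, so we may assume that $x=0$ and $m(0)=0$. Let $v\in K(0)$. There are finitely valued random vectors $V$ and $V^-$ in $U(0)$ with means $v$ and $-v$. Let $Y$ have the equal mixture of their laws, and let a tilde denote an independent copy. Since $\mathbb EY=0$,
$$\mathbb E\Delta(Y,\tilde Y)=2\,\mathbb E\langle m(Y),Y\rangle\le2\epsilon.$$
As $\Delta\ge0$, this implies
$$2\,\mathbb E\langle m(V),V\rangle-2\langle\mathbb Em(V),v\rangle=\mathbb E\Delta(V,\tilde V)\le8\epsilon.$$
Expanding $\mathbb E\Delta(V,v/2)\ge0$ gives
$$\Delta(0,v/2)\le\mathbb E\langle m(V),V\rangle-\tfrac12\langle\mathbb Em(V),v\rangle=\tfrac12\mathbb E\Delta(0,V)+\tfrac14\mathbb E\Delta(V,\tilde V)\le\tfrac52\epsilon.$$
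By (A2), $\Delta(0,y)\le\epsilon/8$ for $y\in2\kappa K(0)=\frac1{40}K(0)$. For $y,z$ in this symmetric set, the cross terms cancel when we sum over the four choices of signs:
$$\Delta(y,z)\le\sum_{\pm,\pm}\Delta(\pm y,\pm z)=2\sum_\pm\big(\Delta(0,\pm y)+\Delta(0,\pm z)\big)\le\epsilon.$$

*Part (iii).* If $y\in x+\kappa K(x)$, then (ii) shows that $\kappa K(x)\subseteq U(y)$, and hence $\kappa K(x)\subseteq K(y)$. If $y\in x+\kappa^2K(x)$, it follows that $x\in y+\kappa K(y)$, so the roles can be exchanged. Thus
$$y\in x+\kappa^2K(x)\ \Longrightarrow\ \kappa K(x)\subseteq K(y)\subseteq\kappa^{-1}K(x).\tag{A3}$$
Choose a maximal $Z\subset\mathbb B$ for which the sets $z+\kappa^4K(z)$ are disjoint. It is finite by (i). For $x\in\mathbb B$, the set $x+\kappa^4K(x)$ meets some $z+\kappa^4K(z)$. Applying (A3) at a common point gives $\kappa^2K(z)\subseteq K(x)\subseteq\kappa^{-2}K(z)$. Consequently, $x-z\in(\kappa^2+\kappa^4)K(z)\subseteq\kappa K(z)$.

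To count $Z$, we estimate in two ways the volume of the closed set
$$\Gamma=\{(y,u)\in2\mathbb B\times\mathbb R^d:\ \langle m(x)-u,x-y\rangle\ge-\epsilon\ \text{ for all }x\in\mathbb R^d\}.$$
Taking $x=y+u/\|u\|$ shows that $\|u\|\le7$ on $\Gamma$. Suppose that $(y_1,u),(y_2,u)\in\Gamma$, and put $v=(y_2-y_1)/3$. Test the two conditions at $y_1+v$ and $y_2-v$, respectively, and add them. This gives
$$\|v\|^2\le\Delta(y_1+v,y_2-v)\le2\epsilon.$$
Each section with fixed $u$ therefore has diameter at most $3\sqrt{2\epsilon}$, and
$$\operatorname{vol}\Gamma\lesssim\epsilon^{d/2}.\tag{A4}$$

Next, fix $y\in2\mathbb B$ and $u\in U(y)^\circ$. If $v\in U(y)$, then $\epsilon\langle u,v\rangle\le\epsilon$. Otherwise, (A2) gives $\epsilon v/\Delta(y,y+v)\in U(y)$, and so $\epsilon\langle u,v\rangle\le\Delta(y,y+v)$. In both cases, $\Delta(y,y+v)-\epsilon\langle u,v\rangle\ge-\epsilon$. Hence the section of $\Gamma$ over $y$ contains $m(y)+\epsilon U(y)^\circ$.

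The set $U(y)$ is a bounded neighborhood of $0$, so
$$K(y)^\circ=\operatorname{conv}\big(U(y)^\circ\cup-U(y)^\circ\big)\subseteq U(y)^\circ-U(y)^\circ.$$
By Lemma 2(i), the section over $y$ has volume $\gtrsim\epsilon^d/\operatorname{vol}K(y)$. For $y\in z+\kappa^4K(z)$, this is $\gtrsim\epsilon^d/\operatorname{vol}K(z)$ by (A3). Integrating over these disjoint subsets of $2\mathbb B$ gives $\operatorname{vol}\Gamma\gtrsim|Z|\epsilon^d$. Together with (A4), this proves $|Z|\lesssim\epsilon^{-d/2}$. □

**Proof of Theorem 1.** *Step 1: the fully split case.* For $d\ge1$, we show that
$$H\big(\{g|_{\mathbb B}:g\in\mathcal G_{1,0}(\mathbb R^d),\ g(0)=0\},\epsilon\big)\lesssim\epsilon^{-d/2}.\tag{A5}$$
We describe $g$ scale by scale, using a bounded number of bits for each cell.

Given $g$, take $m$ from Lemma 3. Write $K_j$ and $Z_j$ for the objects of Lemma 4 at $\epsilon=2^{-j}$. For $j\ge1$, Parts (i) and (iii) assign to each $z\in Z_j$ a parent $z^+\in Z_{j-1}$ with
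$$z\in z^++\kappa K^+,\qquad\tfrac12\kappa^2K^+\subseteq K_j(z)\subseteq\kappa^{-2}K^+,\qquad K^+:=K_{j-1}(z^+).$$
A *label* is a pair $(R,\pi)$ of a convex body and a polynomial of degree at most two. Put $C_1=(d+3)/2$. A label is *valid* for $z\in Z_j$ if
$$z+\kappa K_j(z)\subseteq R\subseteq z+2\kappa K_j(z),\qquad\sup_R|g-\pi|\le C_12^{-j}.$$

We claim that each label $(R^+,\pi^+)$ and level $j$ determine a list of at most $C_2=C_2(d)$ labels, independently of $g$, with the following property. Whenever $(R^+,\pi^+)$ is valid for $z^+$, the list contains a label valid for $z$.

To prove this, use affine coordinates, depending only on $R^+$, in which $\mathbb B\subseteq R^+\subseteq d\mathbb B$. The sets $K_j(z)$ and $K^+$ are transformed by the linear part. Validity gives $2\kappa K^+\subseteq R^+-R^+\subseteq4\kappa K^+$, so $\frac12\mathbb B\subseteq\kappa K^+\subseteq d\mathbb B$. With $\rho=\kappa^2/4$, we obtain
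$$z\in R^+,\qquad\rho\mathbb B\subseteq\kappa K_j(z),\qquad z+2\kappa K_j(z)\subseteq B^*:=3d\kappa^{-2}\mathbb B.\tag{A6}$$
Fix a grid of closed cubes of diameter $\rho$. Let $R$ be the convex hull of the cubes that meet $z+\kappa K_j(z)$. By (A6), $R$ satisfies the inclusions required for validity. Since $R\subseteq B^*$, it has boundedly many possibilities.

Lemmas 3 and 4(ii) give $|g-\pi_R|\le(C_1-1)2^{-j}$ on $R$. For $t=\rho/(d+1)$, the ball $(1-t)z+t\mathbb B$ lies in $R\cap R^+$. On this ball, $|\pi_R-\pi^+|\le3C_12^{-j}$. Equivalence of norms on quadratic polynomials yields $|\pi_R-\pi^+|\le C2^{-j}$ on $B^*$. Fix a finite 1-net of the quadratic polynomials bounded by $C$ on $B^*$. For some member $\psi$ of the net, $\pi=\pi^++2^{-j}\psi$ is within $2^{-j}$ of $\pi_R$ on $B^*$. Then $(R,\pi)$ is valid, and the claim follows.

For $j=0$, the same construction works with $(R^+,\pi^+)=(\mathbb B,0)$. Indeed, $|g|\le1$ on $\mathbb B$, and (A6) follows from Lemma 4(i).

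Choose valid labels recursively from these lists, and let $\mathcal A_j$ be the set of labels at level $j$. Then $|\mathcal A_j|\lesssim2^{jd/2}$. Given $\mathcal A_{j-1}$, the set $\mathcal A_j$ is a subset of a known set with at most $C_2|\mathcal A_{j-1}|$ elements. As $g$ varies, the logarithm of the number of possible sets $\mathcal A_J$ is therefore $\lesssim1+\sum_{j<J}2^{jd/2}\lesssim2^{Jd/2}$. The bodies in $\mathcal A_J$ cover $\mathbb B$. Thus two functions with the same $\mathcal A_J$ differ by at most $2C_12^{-J}$ on $\mathbb B$. This proves (A5).

*Step 2: general $k$ and $\Xi$.* Let $g\in\mathcal F_k(\Xi)$. Apply Lemma 1 on a finite $\epsilon$-net of $\Xi$. This gives $\tilde g\in\mathcal G_{1,k}(\mathbb R^s)$ with $|g-\tilde g|\le2\epsilon$ on $\Xi$ and $|\tilde g(0)|\le3$.

Fix an $\epsilon$-net of the unit ball of $\mathbb R^k$ with $O(\epsilon^{-k})$ points. If $u$ is a net point nearest to $\xi'$, then $\tilde g(\xi)$ is within $\epsilon$ of
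$$\tilde g(0)+[\tilde g(u,0)-\tilde g(0)]+[\tilde g(u,\xi'')-\tilde g(u,0)].$$
The first term has entropy $O(\log(2/\epsilon))$. The second has entropy $O(\epsilon^{-k})$ by Lemma 2(ii). For each $u$, the third term belongs to the class in (A5), or vanishes if $d=0$. The total entropy at accuracy $O(\epsilon)$ is $O(\epsilon^{-k-d/2})=O(\epsilon^{-D/2})$.

*Step 3: the lower bound.* Let $\delta\le1$. By (10), every function from $G_\delta$ to $\{0,\delta^2/3\}$ has the split slope field
$$\sigma(\xi,\eta)=\frac13\Big(\frac{\xi'-\eta'}{\|\xi'-\eta'\|},\ \xi''-\eta''\Big),$$
whose norm is at most $1$. By Lemma 1, each such function extends to a member of $\mathcal F_k(\mathbb B)$. Taking $\delta^2=4\epsilon$ gives $H(\mathcal F_k(\mathbb B),\epsilon)\ge|G_\delta|\log2\gtrsim\epsilon^{-D/2}$ for $\epsilon\le1/4$. For larger $\epsilon$, constant functions suffice. □

**Proof of Theorem 2.** We decompose into shells, as in [6]. Let $\xi_0$ be a point of least norm in $\Xi$. Then $\bar\zeta_{p,k}$ is generated by the functions $\psi=\varphi\circ g$, where $g\in\mathcal G_{p,k}(\Xi)$, $\varphi$ is 1-Lipschitz, $g(\xi_0)=0$ and $\varphi(0)=0$. This class is separable for locally uniform convergence and has an integrable envelope, so the suprema below are measurable.

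Let $E_0=\Xi\cap\mathbb B$ and $E_j=\{\xi\in\Xi:2^{j-1}<\|\xi\|\le2^j\}$ for $j\ge1$. Then $P(E_j)\le2^\nu M_\nu2^{-j\nu}$. If $E_j\ne\emptyset$, then $\xi_0\in2^j\mathbb B$. By (2), Theorem 1 and Lemma 2(ii), the functions $2^{-jp}\psi$ on $E_j$ are bounded by $2$ and have entropy $\lesssim\epsilon^{-D/2}+\epsilon^{-1}$. Lemma 2(iii), with $\delta=n^{-\gamma}$, bounds their expected Rademacher supremum on $n\ge1$ points by $Cnr_n$.

Let $N_j$ be the number of samples in $E_j$, and put $r_0=0$. Symmetrization, conditioning on the sample, and Jensen's inequality give
$$\mathbb E\sup_\psi|(P_N-P)(\psi\mathbf 1_{E_j})|\lesssim\frac{2^{jp}}N\,\mathbb E[N_jr_{N_j}]\le2^{jp}P(E_j)^{1-\gamma}r_N.$$
The sum over $j$ converges because $\nu(1-\gamma)>p$.

If $\Xi\subseteq\mathbb B$, only $E_0$ occurs. Changing one sample then changes $\bar\zeta_{p,k}(P,P_N)$ by at most $2/N$. McDiarmid's inequality gives the concentration estimate. □

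**Proof of Theorem 3.** Shrinking $\Xi$ can only increase the distance between distributions supported on the smaller set. We may therefore assume that $\Xi$ is the support of $P$.

*Step 1: removing a fixed fraction of the atoms.* We use Beck's partial coloring argument [23]. Let $\Xi\subseteq\mathbb B$ and $Q=\sum_{i=1}^n\alpha_i\delta_{\xi_i}$. Order the atoms so that $\alpha_i\le2/n$ for $i\le l=\lceil n/2\rceil$. By Theorem 1, we can fix $C_3$ and $n_0$ such that, for $n\ge n_0$ and $\epsilon=C_3n^{-2/D}$,
$$3\beta\epsilon\le\tfrac12,\qquad\exp\big(\beta H(\mathcal F_k(\Xi),\epsilon)\big)\le2^{l/2}.$$
Let $V\subset\mathbb R^l$ be the closure of
$$\big\{(\sqrt n\,\alpha_ig(\xi_i)/\epsilon)_{i\le l}:g\in\mathcal F_k(\Xi)\big\}.$$
The set $K=(V+\mathbb B)/3$ is a symmetric convex body. A set of functions of uniform diameter at most $\epsilon$ gives a subset of $V$ of diameter at most $2$. Hence $\log\mathcal N(K,\mathbb B)\le H(\mathcal F_k(\Xi),\epsilon)$.

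By Lemma 2(iv), at most $2^{l/2}$ translates of $\beta\sqrt nK^\circ$ cover $\{\pm1\}^l$. One of them contains at least $2^{l/2}$ sign vectors. A Hamming ball of radius $l/10$ has at most $2^{0.47l}$ points, so two of these vectors differ in more than $l/10$ coordinates. Their half-difference $\chi\in\{0,\pm1\}^l$ belongs to $\beta\sqrt nK^\circ$. Therefore
$$\Big|\sum_{i\le l}\chi_i\alpha_ig(\xi_i)\Big|\le3\beta\epsilon\quad\text{for all }g\in\mathcal F_k(\Xi).$$
After changing the sign of $\chi$ if necessary, at least $n/40$ of its entries equal $-1$. The measure $Q+\sum_{i\le l}\chi_i\alpha_i\delta_{\xi_i}$ is nonnegative and has at most $39n/40$ atoms. Taking $g=1$ shows that its mass is within $3\beta\epsilon$ of $1$. Its normalization $Q'$ thus satisfies $\zeta_{1,k}(Q,Q')\le9\beta\epsilon\lesssim n^{-2/D}$.

*Step 2: distributions on $\mathbb B$.* If $N<n_0$, a single atom suffices. Otherwise, start with a finitely supported distribution on $\Xi$ within Wasserstein distance $N^{-2/D}$ of $P$. Repeat Step 1 while more than $N$ atoms remain. The errors sum to at most $C\sum_{i\ge0}(N(40/39)^i)^{-2/D}\lesssim N^{-2/D}$.

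*Step 3: general distributions.* Use $E_j$ and $\xi_0$ from the preceding proof. Put
$$\vartheta=D(\nu-p)/4,\qquad t_j=\tfrac12(1-2^{-\vartheta})N2^{-j\vartheta}.$$
Consider a shell with $P(E_j)>0$. If $t_j\ge1$, use (2) and Step 2 to approximate $P(\cdot\mid E_j)$ with at most $\lfloor t_j\rfloor$ atoms. Otherwise, replace it by $\delta_{\xi_0}$. In both cases, the error in $\zeta_{p,k}$ is $\lesssim2^{jp}t_j^{-2/D}$.

The mixture $Q_N$ with weights $P(E_j)$ has at most $\lfloor N/2\rfloor+1\le N$ atoms. Its error is at most $C(s,p,\nu,M_\nu)N^{-2/D}\sum_j2^{-j(\nu-p)/2}$, and the series converges. □

**Proof of Theorem 4.** *Part (i).* With $\varrho$ from (10), let $g(\xi)=\frac15\min_j\varrho(\xi,\eta_j)$, where the $\eta_j$ are the atoms of $Q$. If $\hat\eta$ is a minimizing atom for $\eta$, then
$$5\big(g(\eta)-g(\xi)\big)\ge-\|\eta'-\xi'\|+\langle\xi''+\eta''-2\hat\eta'',\eta''-\xi''\rangle.$$
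Thus $g$ has a split slope field of norm at most $\sqrt{17}/5$, and $Qg=0$. Each set $\{\xi:\varrho(\xi,\eta_j)\le t\}$ has probability at most $Ct^{D/2}$. Choosing $CNt^{D/2}=1/2$ gives $Pg\ge t/10\gtrsim N^{-2/D}$.

*Part (ii).* We use the inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$. For a coordinate function, it gives the lower bound $N^{-1/2}$. With Part (i), this proves the first assertion.

It remains to treat $s=4$, $k=0$ and $N\ge16$. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^4$ and zero integral. For $j\ge1$, let $\phi_{jl}(\xi)=4^{-j}\phi(2^j\xi-l)$, where $l$ indexes the $16^{j-1}$ dyadic cubes of side $2^{-j}$ in $[0,1/2]^4$.

For arbitrary signs, $g_j=\sum_l\pm\phi_{jl}$ has first derivatives $O(2^{-j})$ and third derivatives $O(2^j)$. Put $g=\sum_{j\le J}g_j$ and $t=\|\eta-\xi\|$. The error bound for the trapezoidal rule gives
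$$\Big|g(\eta)-g(\xi)-\tfrac12\langle\nabla g(\xi)+\nabla g(\eta),\eta-\xi\rangle\Big|\lesssim\sum_j\min\{2^jt^3,2^{-j}t\}\lesssim t^2.\tag{A7}$$
Hence $\frac12\nabla g(\xi)+\frac12\nabla g(\eta)+C(\xi-\eta)$ is a split slope field, bounded on $\mathbb B\times\mathbb B$ independently of $J$ and the signs. Choosing the signs according to the sample yields
$$\zeta_{p,0}(P,P_N)\gtrsim\sum_{j\le J}\sum_l|P_N\phi_{jl}|.$$
Take $J=\lfloor\log_{16}N\rfloor$. For $j\le J$, the centered sum $Y=4^jNP_N\phi_{jl}$ satisfies $\mathbb EY^2\gtrsim N16^{-j}$ and $\mathbb EY^4\lesssim(N16^{-j})^2$. Therefore $\mathbb E|P_N\phi_{jl}|\gtrsim16^{-j}N^{-1/2}$. Summing over $l$ and $j$ gives $\mathbb E\,\zeta_{p,0}(P,P_N)\gtrsim JN^{-1/2}\gtrsim r_N$. □
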